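# Path Complexity of the LASSO under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the support changes along the LASSO regularization path for an $m\times n$ left-correlated Gaussian design. We assume $m/n\to\delta\in(0,1)$, a bounded sparse signal, Gaussian noise of fixed positive variance, and a nonsingular correlation matrix of trace $m$. We determine, within a factor $O(\log n)$, the largest expected count over all correlation matrices of condition number at most $K$. It is $n\sqrt K$ for $K\le n$, then grows like $n^{3/2}\log(eK/n)$, and saturates at $n^{5/2}$. For $n^2\le K\le e^n$ the bounds match up to constants. In particular, one small eigenvalue, which the known fixed-$\lambda$ asymptotics cannot detect, raises the expected count from order $n$ to at least order $n^{3/2}$.

## I. Introduction

From measurements $y=Ax_0+z\in\mathbb R^m$ of a sparse vector $x_0\in\mathbb R^n$, the LASSO [1] returns
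$$
\widehat x(\lambda)=\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1 ,\qquad \lambda>0. \tag{1}
$$
The path $\lambda\mapsto\widehat x(\lambda)$ is piecewise linear. The homotopy algorithm [2], [3] follows it by taking one step whenever an index enters or leaves the support.

For fixed $\lambda$ and an iid Gaussian design, the asymptotic performance of (1) is known from approximate message passing [4] and from the Convex Gaussian Min-max Theorem [5]. Alrashdi, Sifaou, Kammoun, Alouini and Al-Naffouri [6] treated designs $A=\Sigma^{1/2}H$ whose correlation matrix $\Sigma$ has bounded normalized trace. Their formulas for the mean squared error, support recovery, element error rate (EER) and cosine similarity involve $\Sigma$ only through averages over its eigenvalues. They tune the LASSO by sweeping $\lambda$, so it is natural to ask whether such a description extends to the evolution of the support during the sweep.

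The number of support changes is usually linear in experiments [7], but it is exponential in the worst case [8]. Li and Singer [9] and Sharma [10] proved polynomial upper bounds for designs with an iid Gaussian perturbation. These bounds deteriorate as the perturbation shrinks. For left-correlated designs, we know of no earlier superlinear lower bound and no polynomial upper bound that is uniform in $\Sigma$.

This paper proves both, under the assumptions of Section II. The lower bound shows that the description in [6] does not extend to the whole path: the expected number of changes per coordinate is neither bounded under the trace condition nor determined by the limiting eigenvalue distribution. The upper bound shows that our examples are the worst possible up to a logarithm.

## II. Problem Formulation

### A. System Model

Let $A=\Sigma^{1/2}H$, where $H$ has iid $\mathcal N(0,1/n)$ entries. The matrix $\Sigma$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_m>0$ and trace $m$. The noise is $z\sim\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma>0$ fixed. The signal has $k$ nonzero entries and satisfies $\|x_0\|_\infty\le B$. We take $H,z,x_0$ independent, with
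$$m/n\to\delta\in(0,1),\qquad k/n\to\kappa\in(0,1).$$
This includes the setting simulated in [6]. The factor $\frac12$ in (1) only rescales their $\lambda$.

Positive constants $c,C$ depend only on $\delta,\kappa,\sigma,B$ and may change from line to line. All bounds hold for $n$ above a threshold that does not depend on $\Sigma$. Unmarked norms are Euclidean or operator norms.

### B. Performance Metrics

**Support changes.** Let $N_i(\mathcal I)$ be the number of times index $i$ enters or leaves the support of $\widehat x(\lambda)$ for $\lambda\in\mathcal I$. Set
$$N(\mathcal I)=\sum_iN_i(\mathcal I),\qquad N_{\rm off}(\mathcal I)=\sum_{i:\,x_{0,i}=0}N_i(\mathcal I).$$
We omit $\mathcal I$ when it is $(0,\infty)$. Almost surely the changes occur one at a time (Section V-A), so $N$ is the number of homotopy steps.

**Variation of the EER.** At threshold zero, the EER of [6] is the fraction of nonzero entries missed plus the fraction of zero entries selected. Each change moves it by $1/k$ or $1/(n-k)$. Its total variation in $\lambda$ therefore lies between $N/n$ and $CN/n$.

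**Worst-case complexity.** For $1\le K\le\infty$, let $N^\star(K)$ be the supremum of $\mathbb EN$ over all $\Sigma$ with $\gamma_1/\gamma_m\le K$.

Section III states the results and Section IV constructs the examples. Section V contains the proofs, and Section VI concludes.

## III. Main Results

Define
$$
\Psi_n(K)=\begin{cases}\sqrt K,&1\le K\le n,\\ \sqrt n\,\min\{\log(eK/n),\,n\},&K>n.\end{cases}
$$

**Theorem 1 (Worst-case path complexity).** *In the model of Section II, for every $1\le K\le\infty$,*
$$
c\,n\,\Psi_n(K)\ \le\ N^\star(K)\ \le\ C\min\Big\{n\sqrt{K\log(eK)},\ \ n^{3/2}\log(nK),\ \ n^{5/2}\log n\Big\}.
$$

*Proof.* See Section IV for the lower bound and Sections V-D and V-E for the upper bound. ∎

**Remark 1.** The two sides differ by at most a factor $C\log n$, and by a constant factor when $n^2\le K\le e^n$. In particular, $N^\star(e^n)$ has exact order $n^{5/2}$, and no nonsingular $\Sigma$ exceeds this by more than a logarithm.

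The lower bound comes from a criterion that applies to individual spectra. For a level $\gamma>0$, let
$$D=D(\gamma)=\sum_j\min\{\gamma_j/\gamma,\ \gamma/\gamma_j\}.$$
This is an effective count of the eigenvalues near $\gamma$.

**Theorem 2 (Changes caused by one level).** *In the model of Section II, there are constants $L,\eta_0>0$ such that each $\eta\in(0,\eta_0]$ has a constant $c_\eta>0$ with the following property for $n\ge n_0(\eta)$. Suppose at least $m/2$ eigenvalues are at least $\gamma$, and*
$$
D\le c_\eta n,\qquad \sum_{j:\ \gamma_j\le\eta\gamma}\gamma_j\ \ge\ \eta^{3/2}\gamma D. \tag{2}
$$
*Then, with $\lambda_\gamma=L\sqrt{\gamma D/n}$,*
$$
\mathbb E\,N_{\rm off}\big([\lambda_\gamma,e\lambda_\gamma]\big)\ \ge\ c_\eta\,\frac{n^{3/2}}{\sqrt{1+D}} .
$$

*Proof.* See Section V-C. ∎

**Remark 2.** Informally, at $\lambda_\gamma$ the strong measurements are fitted almost exactly and the weak ones act as a linear term in the objective. For bounded $D$ the path resembles a parametric linear program. The exponent $3/2$ is the one in Borgwardt's shadow bound for Gaussian linear programs with many constraints [11].

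**Proposition 1 (One small eigenvalue).** *Let $\Sigma$ have unit diagonal and all off-diagonal entries equal to $-\theta$, where $0<1-\theta(m-1)\le c/n$. Then $\mathbb EN_{\rm off}\ge cn^{3/2}$.*

*Proof.* See Section IV. ∎

**Remark 3.** This matrix has the same limiting eigenvalue distribution as the identity, so the formulas of [6] do not distinguish the two. Yet the expected variation of the EER is at least $c\sqrt n$ here, and is bounded for the identity by Theorem 1. This does not contradict [6], since the changes we exhibit occur at values of $\lambda$ that tend to zero with $n$.

For the correlation model simulated in [6], large counts already occur in a range of $\lambda$ that does not depend on $n$.

**Proposition 2 (The correlation model of [6]).** *Let $\Sigma=[\rho^{|i-j|^2}]$. For each fixed $\rho<1$ sufficiently close to $1$, there is a compact interval $\mathcal I_\rho\subset(0,\infty)$ with*
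$$\liminf_{n\to\infty}\ \mathbb EN_{\rm off}(\mathcal I_\rho)/n\ \ge\ c\,(1-\rho)^{-3/2}.$$

*Proof.* See the Appendix. ∎

## IV. Examples

Fix $\eta=\min\{\eta_0,1/64,\sqrt\delta/2\}$. The hypotheses of Theorem 2 are unchanged when $\Sigma$ and $\gamma$ are scaled together, so we give the spectra before normalizing the trace.

**Two levels.** Take $d=\lceil m/(\eta^2K)\rceil$ eigenvalues equal to $1/K$ and the others equal to $1$. At the level $\gamma=1/(\eta K)$,
$$D=\eta d+\frac{m-d}{\eta K}\le2\eta d,\qquad \sum_{\gamma_j\le\eta\gamma}\gamma_j=\eta\gamma d\ge\frac{\gamma D}2 .$$
Theorem 2 applies once $K$ exceeds a constant $K_0$, and gives $\mathbb EN_{\rm off}\ge cn\sqrt{\min\{K,n\}}$. For $K\ge m/\eta^2$ we have $d=1$, which proves Proposition 1.

For $K\le K_0$ we use $N\ge m$. This holds because the residual tends to zero with $\lambda$, and $y$ is almost surely outside the span of any $m-1$ columns.

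**Geometric tail.** For $K>n$, let $d=\min\{\lfloor\log_2(K/m)\rfloor,\lfloor m/2\rfloor\}$. Take the eigenvalues $2^{-i}/m$ for $1\le i\le d$, and set the others equal to $1$.

At $\gamma=2^{-i}/m$ we have $1\le D\le4$. If $i\le d-\lceil\log_2(1/\eta)\rceil$, some eigenvalue lies in $(\eta\gamma/2,\eta\gamma]$. Then (2) holds because $\eta\le1/64$.

The numbers $\lambda_\gamma$ are within constant factors of $2^{-i/2}/n$, so the intervals in Theorem 2 have bounded overlap. Hence $\mathbb EN\ge cn^{3/2}(d-C)$. Together with the two-level example, this proves the lower bound in Theorem 1.

## V. Approach and Proofs

We first relate the count to the length of a curve. For the lower bound, we show that this curve advances in a fixed direction while its velocity is nearly orthogonal to that direction. For the upper bound, we control its speed by Gaussian integration by parts.

### A. The Leave-One-Out Path

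We condition on $x_0$ and rotate the measurements so that $\Sigma$ is diagonal. Almost surely, the solution is unique for every $\lambda$, its active columns are independent, and the path is continuous with finitely many linear pieces [12].

Fix $i$, and delete the $i$th column while keeping $y$. The contribution of that column joins the noise. The new noise has independent entries of variance
$$\sigma_j^2=\sigma^2+x_{0,i}^2\gamma_j/n\in[\sigma^2,\sigma^2+B^2].$$
**In the rest of Section V, $A,H,x_0,z$ refer to this reduced problem.** Let $x$ be its solution, with support $S$, size $\nu=|S|$ and signs $s$. Put
$$w=x-x_0,\quad R=\|x\|_1,\quad u=(y-Ax)/\lambda,\quad v=A^Tu,\quad M=A_S^TA_S .$$
The optimality conditions are $v_S=s$ and $\|v\|_\infty\le1$. Let $P$ project onto the orthogonal complement of the columns of $A_S$, and define
$$b=A_SM^{-1}s,\qquad p=\Sigma^{1/2}u,\qquad q=\Sigma^{1/2}Pu,\qquad t=\log(1/\lambda).$$
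Since $u=Py/\lambda+b$, we have $p-q=\Sigma^{1/2}b$ and, almost everywhere,
$$
\frac{dp}{dt}=q,\qquad\frac{dR}{dt}=\lambda\|b\|^2,\qquad\frac{d\|u\|^2}{dt}=2\|Pu\|^2,\qquad\frac{\partial u}{\partial z}=\frac P\lambda. \tag{3}
$$
Let $\Theta=\|H\|+1/s_{\min}(H)$, where $s_{\min}$ is the $m$th singular value. Since $\delta<1$, every fixed moment of $\Theta$ is bounded [13, Sec. 10]. The optimality conditions give
$$
H_S^Tp=s,\qquad H_S^Tq=0,\qquad \sqrt\nu/\Theta\le\|p\|\le\Theta\sqrt n,\qquad\lambda\|u\|\le\|y\|. \tag{4}
$$

The next lemma counts Gaussian level crossings one column at a time, a device also used in [10].

**Lemma 1.** *There is a function $Y\ge1$ of $z$, with every fixed moment bounded, such that*
$$\mathbb EN_i\le Cn^{-1/2}\,\mathbb E\Big[Y\int\|q\|\,dt\Big].$$
*If $x_{0,i}=0$, then for each $a\ge1$ there is $c_a>0$ such that*
$$\mathbb EN_i(\mathcal I)\ge c_an^{-1/2}\,\mathbb E\int_{\lambda\in\mathcal I}\|q\|\,\mathbf 1\{a^{-1}\le\|p\|/\sqrt n\le a\}\,dt .$$

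*Proof.* Let $h$ be the deleted column of $H$. By optimality and uniqueness, $\widehat x_i=0$ exactly when $|h^Tp|\le1$.

Given $(H,z)$, the entries of $\sqrt n\,h$ are independent Gaussians. Their variances are $\sigma^2/\sigma_j^2\in[c,1]$ and their means are $\mu_j=x_{0,i}\sqrt{\gamma_j/n}\,z_j/\sigma_j^2$. The vector $\mu$ is Gaussian with $\mathbb E\|\mu\|^2\le B^2/\sigma^2$.

On each piece of the path, $p$ is nonzero and affine in $1/\lambda$. By Rice's formula, the conditional rate of crossings is
$$\sum_\pm f_t(\pm1)\ \mathbb E\big[|h^Tq|\ \big|\ h^Tp=\pm1\big],$$
where $f_t$ is the conditional density of $h^Tp$.

Let $\varsigma$ be the standard deviation of $h^Tp$, and let $\omega$ be the standardized value of the level $\pm1$. Then $1/\varsigma\le|\omega|+C\|\mu\|$ and $f_t(\pm1)\le e^{-\omega^2/2}/\varsigma$. The conditional expectation is at most $(1+\|\mu\|+|\omega|)\|q\|/\sqrt n$. This gives the upper bound with $Y=(1+\|\mu\|)^2$.

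If $x_{0,i}=0$, then $\mu=0$ and $\varsigma=\|p\|/\sqrt n$. On the indicated event the density is bounded below, and $h^Tq$ is conditionally Gaussian with second moment at least $\|q\|^2/(a^2n)$. The lower bound follows. ∎

If two indices changed simultaneously, both columns would reach a level $\pm1$ at the same point of the path with both deleted. Given $y$ and the other columns, these two columns have a joint density, so this event has probability zero.

### B. The Design Given the Solution

Fix $\lambda$. Given $(H,z)$, draw a set $I$ of $\nu$ rows with probability $\det(A_{I,S})^2/\det M$. This is volume sampling [14]. The Cauchy–Binet formula gives $\mathbb P(j\notin I\mid H,z)=P_{jj}$. By (3), (4) and Gaussian integration by parts, every fixed set $J$ of rows satisfies
$$
\mathbb E|J\setminus I|=\lambda\sum_{j\in J}\frac{\mathbb E[z_ju_j]}{\sigma_j^2}\le C\lambda\Big(n\sum_{j\in J}\gamma_j^{-1}\Big)^{1/2}. \tag{5}
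$$

The following change of variables is in the spirit of estimator augmentation [15]. We write $f_z$ for the density of the noise.

**Lemma 2.** *Given $(x,u,I,H_{S^c})$, the matrix $H_S$ has a density on the affine space $\{H_S^Tp=s\}$ proportional to*
$$e^{-n\|H_S\|_F^2/2}\ f_z(\lambda u+Aw)\ \det(H_{I,S})^2 .$$

*Proof.* Fix $S,s$ and $A$. The responses with this sign pattern are $y=A_Sx_S+\lambda u$, where $\operatorname{sign}x_S=s$, $A_S^Tu=s$ and $\|A_{S^c}^Tu\|_\infty\le1$. This parametrization has Jacobian $\lambda^{m-\nu}\sqrt{\det M}$.

Now integrate over the constraint $A_S^Tu=s$ with $u$ fixed instead of $H_S$ fixed. By the coarea formula, this multiplies the density by $\sqrt{\det M}/\|p\|^\nu$. The other constraints do not involve $H_S$. Drawing $I$ then replaces $\det M$ by $\det(H_{I,S})^2\prod_{j\in I}\gamma_j$. ∎

**Lemma 3.** *Fix $\lambda$ and $J$, and let $T=\sum_{j\notin J}\gamma_j$. Let $g\in\mathbb R^m$ be a function of $(u,z)$, and let $l$ be an integer-valued function of $I$. There are $X_1,X_2\ge0$ with $\mathbb EX_1^2,\mathbb EX_2^2\le1$ such that, on the event*
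$$\mathcal G=\{\nu\ge m/4,\ \ |J\setminus I|+5\le l\le m/10\},$$
*we have*
$$
|g^Tq|\le C\Theta^2\|g\|\Big(X_1\sqrt{l/n}\,\|q\|+X_2\sqrt{T/l}\,\|b\|\Big). \tag{6}
$$

*Proof.* We approximate $g$ by a vector in the range of $H_S$, which is orthogonal to $q$. Below, $\Pi$ denotes orthogonal projection and $\ominus$ a relative orthogonal complement.

*Conditioning.* Choose a subspace $W\subset\mathbb R^S$ of dimension $\nu-2$ orthogonal to $s$ and $w_S$. Condition on the variables of Lemma 2 and on the restriction of $H_S$ to $W^\perp$. This fixes $z=\lambda u+Aw$, and hence
$$\zeta_0=g-(g^Tp/\nu)H_Ss .$$
By (4), $\zeta_0\perp p$, $\zeta_0^Tq=g^Tq$ and $\|\zeta_0\|\le C\Theta^2\|g\|$. We may assume $\zeta_0\ne0$ and put $\zeta=\zeta_0/\|\zeta_0\|$. The map $G=\sqrt n\,H_S|_W$ sends $W$ into $p^\perp$. Its law is standard Gaussian, reweighted by $\det(H_{I,S})^2$.

*Splitting the rows.* Choose $U_1\subset\mathbb R^I$ of dimension $\nu-4$ orthogonal to $p$, $\zeta$ and $H_SW^\perp$. Let
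$$U=p^\perp\ominus U_1,\qquad U_2=\operatorname{span}\big(\zeta,\Pi_U\mathbb R^{I\cup J}\big),\qquad U_3=U\ominus U_2 .$$
Then $\dim U_2\le5+|J\setminus I|\le l$, and vectors in $U_3$ vanish on $J$. Write $G_i=\Pi_{U_i}G$, and let $V\subset W$ be the row space of $G_1$.

Since $\Pi_{U_1}H_S$ vanishes on $V^\perp$, the map $H_{I,S}$ is block triangular. Its squared determinant is $\det(G_1^TG_1|_V)$ times a function of $V$ and $\Pi_UG|_{W\ominus V}$.

Before reweighting, given $V$, the matrix $G_1^TG_1|_V$ is Wishart with $\nu-2$ degrees of freedom. The weight raises this number to $\nu$. It leaves $G_2|_V$ and $G_3|_V$ standard Gaussian, and all three remain independent given $V$.

*The approximation.* Let $f_0\in V$ be the minimum-norm solution of $G_2f_0=\zeta$. The inverse Wishart mean gives
$$\mathbb E\|f_0\|^2=(\nu-5-\dim U_2)^{-1}\le C/n .$$
Using only $V$ and $G_2|_V$, choose $V_0\subset V\cap\ker G_2$ of dimension $\nu-2l$. Let $f$ minimize $\|G_1f\|$ over $f_0+V_0$. Since $f_0\perp V_0$, this is a Gaussian least squares problem with $\nu$ observations, $\nu-2l$ regressors and noise variance $\|f_0\|^2$. Therefore
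$$\mathbb E\|G_1f\|^2=2l\,\mathbb E\|f_0\|^2\le\frac{Cl}n,\qquad \mathbb E\|f\|^2=\frac{\nu-1}{2l-1}\,\mathbb E\|f_0\|^2\le\frac Cl .$$
Independence of $G_3|_V$ then gives $\mathbb E\|\Sigma^{1/2}G_3f\|^2\le CT/l$.

Finally, $Gf=\zeta+G_1f+G_3f$ is orthogonal to $q$. Also $G_3f\perp p$ and $q=p-\Sigma^{1/2}b$. Hence
$$|\zeta^Tq|\le\|G_1f\|\,\|q\|+\|\Sigma^{1/2}G_3f\|\,\|b\|,$$
which proves (6). ∎

### C. Proof of Theorem 2

Fix $i$ with $x_{0,i}=0$. Let $J=\{j:\gamma_j\ge\gamma\}$ and $\mathcal I=[\lambda_\gamma,e\lambda_\gamma]$. Then $T\le\gamma D$, and Cauchy–Schwarz gives
$$m/4\le\sum_{j\in J}\gamma_j^{-1}\le D/\gamma .$$
Let $g$ be $\Sigma^{1/2}z$ with the coordinates outside $\{j:\gamma_j\le\eta\gamma\}$ set to zero, and put $\bar g=g/\|g\|$.

Let $\mathcal E$ be the event on which
$$\Theta\le C,\quad\|(\Sigma^{1/2}z)_{J^c}\|^2\le C\gamma D,\quad\|(\Sigma^{-1/2}z)_J\|^2\le CD/\gamma,\quad\|g\|^2\ge c\eta^{3/2}\gamma D,$$
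and
$$
\|f\|\le C\big(\|(Hf)_J\|+\|f\|_1/\sqrt n\big)\quad\text{for all }f. \tag{7}
$$
Inequality (7) holds with probability tending to one. Indeed, apply the restricted isometry property [16] of the rows in $J$ to the $cn$ largest entries of $f$. The remaining entries have norm at most $\|f\|_1/\sqrt{cn}$.

By (2) and the Paley–Zygmund inequality, the bound on $\|g\|$ has probability at least $1/12$. Markov's inequality for the other bounds gives $\mathbb P(\mathcal E)\ge1/24$, with constants independent of $\eta$ and $L$.

*Size of the solution.* Work on $\mathcal E$ with $\lambda\in\mathcal I$ and $L\ge1$. Since $Hw=\Sigma^{-1/2}z-\lambda\Sigma^{-1}p$, we have $\|(Hw)_J\|\le CL\sqrt{D/\gamma}$. Splitting $v^Tw=u^TAw$ over $J$ and $J^c$ gives
$$R-Bn\le v^Tw\le p_J^T(Hw)_J+\lambda^{-1}z_{J^c}^T(Aw)_{J^c}\le CL\sqrt{nD/\gamma}+C\sqrt n\,\|w\|/L .$$
Insert this in (7) with $f=w$, and fix $L$ large enough to absorb the last term. Using (3) for the integral, we obtain
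$$
\|w\|\le C\sqrt{D/\gamma},\qquad R\le C\sqrt{nD/\gamma},\qquad\int_{\mathcal I}\|b\|^2dt\le\frac{R(\lambda_\gamma)}{\lambda_\gamma}\le\frac{Cn}\gamma. \tag{8}
$$

*Displacement.* We have $\lambda g^Tp=\|g\|^2-g^T\Sigma Hw$, and
$$|g^T\Sigma Hw|\le C\eta\sqrt{\gamma D}\,\|g\|\le C\eta^{1/4}\|g\|^2\le\|g\|^2/4$$
when $\eta_0$ is small. Comparing the endpoints of $\mathcal I$ gives
$$\int_{\mathcal I}\bar g^Tq\,dt\ge\Big(\frac34-\frac5{4e}\Big)\frac{\|g\|}{\lambda_\gamma}\ge c\eta^{3/4}\sqrt n .$$
Write $\langle F\rangle=\mathbb E[\mathbf 1_{\mathcal E}\int_{\mathcal I}F\,dt]$. Since $|\bar g^Tq|\le\|p\|+\sqrt\gamma\|b\|$, we have shown
$$
\langle|\bar g^Tq|\rangle\ge c\eta^{3/4}\sqrt n,\qquad\langle(\bar g^Tq)^2\rangle\le Cn. \tag{9}
$$

*Length.* Apply Lemma 3 with $l=\lceil\Lambda(1+D)\rceil$, where $\Lambda\ge10$ will depend only on $\eta$. For small $c_\eta$ and large $n$, we have $l\le m/10$.

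By (5), $\mathbb E|J\setminus I|\le CD$. Also, $|J\setminus I|\le l$ implies $\nu\ge m/4$. Thus $\mathcal G\cap\{X_1^2\le\Lambda\}$ fails with probability at most $C/\Lambda$.

By (9) and Cauchy–Schwarz, the failure event contributes at most $C\sqrt{n/\Lambda}$ to $\langle|\bar g^Tq|\rangle$. By (8), so does the second term of (6). Hence
$$c\eta^{3/4}\sqrt n\le C\sqrt{n/\Lambda}+C\sqrt{\Lambda l/n}\ \big\langle\|q\|\,\mathbf 1\{\nu\ge m/4\}\big\rangle .$$
For $\Lambda$ large, the last average is at least $c_\eta n/\sqrt{1+D}$. On the event involved, (4) shows that $\|p\|$ is of order $\sqrt n$. Lemma 1 gives $\mathbb EN_i(\mathcal I)\ge c_\eta\sqrt{n/(1+D)}$. Summing over the $n-k$ zero entries completes the proof. ∎

### D. The First Upper Bound in Theorem 1

We use $\gamma_1\le K$, $\gamma_m\ge1/K$ and $\|q\|^2\le\gamma_1\|Pu\|^2$, and split $\int\|q\|\,dt$ into three ranges.

The range $\lambda\ge1$ contributes at most $\sqrt K\|y\|$, and $\mathbb E\|y\|^2\le Cn$. The range $K^{-3}\le\lambda\le1$ contributes at most $C\Theta\sqrt{nK\log K}$, by (3), Cauchy–Schwarz and $\|u\|^2\le\Theta^2n/\gamma_m$.

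For $\lambda<K^{-3}$, apply Lemma 3 with $J$ the set of all rows, $l=m-\nu+5$ and $g=\Sigma^{-1}p$. Here $T=0$ and $g^Tq=\|Pu\|^2$. If $l\le m/10$, this gives $\|q\|\le C\Theta^3KX_1\sqrt l$. Otherwise we use $\|q\|\le\Theta\sqrt{Kn}$. Since $q=0$ when $\nu=m$, in all cases
$$\|q\|\le C\Theta^3K(1+X_1)\sqrt{m-\nu}.$$
By (5), $\mathbb E(m-\nu)^2\le m\,\mathbb E(m-\nu)\le Cn^2\lambda\sqrt K$. Hölder's inequality gives
$$\mathbb E[Y\|q\|]\le CK\sqrt n\,(\lambda\sqrt K)^{1/4},$$
whose integral in $t$ over this range is at most $C\sqrt{nK}$.

Lemma 1, summed over $i$, now gives $\mathbb EN\le Cn\sqrt{K\log(eK)}$. ∎

### E. The Other Upper Bounds in Theorem 1

We reparametrize the path. Put
$$\bar R=R+n,\qquad\beta=\bar R/\lambda,\qquad\vartheta=\frac{dt}{d\log\beta}=\frac1{1+\|b\|^2/\beta}\le1,\qquad\tau=\operatorname{tr}(\Sigma P).$$
The parameter $\beta$ increases from $0$ to $\infty$ as $\lambda$ decreases. The next lemma uses Gaussian integration by parts in the design, as in [17], but at fixed $\beta$ rather than fixed $\lambda$.

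**Lemma 4.** *For almost every $\beta$, the corresponding point of the path satisfies $\mathbb E[\beta\tau+\vartheta\|q\|^2]\le Cn^2$.*

*Proof. Regularity.* This point minimizes $\frac12\|y-Ax\|^2+(\|x\|_1+n)^2/(2\beta)$. For every $(H,z)$, the minimizers share the same $Ax$ and $\|x\|_1$. Hence $p$ and $v$ are continuous semialgebraic functions of $(H,z)$. Such functions are absolutely continuous on lines, with a uniformly bounded number of monotone pieces [18].

When one entry of $(H,z)$ varies, $\|v\|_\infty\le1$ and $\|p\|\le\sqrt n/s_{\min}(H')$, where $H'$ consists of the unchanged columns. The derivatives below are therefore integrable, and integration by parts is valid.

Almost surely, $|v_i|<1$ off $S$ at all but finitely many points of the path. By Fubini's theorem, for almost every $\beta$, the pair $(S,s)$ is almost surely locally constant in $(H,z)$.

*Derivatives.* Let $\Delta=\Sigma^{-1/2}dz-dH\,w$. Differentiating $A_S^Tu=s$ at fixed $\lambda$ gives
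$$dp=\lambda^{-1}\Sigma^{1/2}P\Sigma^{1/2}\Delta-\Sigma^{1/2}A_SM^{-1}dH_S^Tp,\qquad dR=(p-q)^T\Delta+\lambda s^TM^{-1}dH_S^Tp .$$
To keep $\beta$ fixed, we also move along the path by $dt=-\vartheta\,dR/\bar R$. The result is $dp=\mathcal A\Delta-\mathcal B\,dH_S^Tp$, where
$$\mathcal A=\frac{\Sigma^{1/2}P\Sigma^{1/2}}\lambda-\frac\vartheta{\bar R}\,q(p-q)^T,\qquad\mathcal B=\Sigma^{1/2}A_SM^{-1}+\frac\vartheta\beta\,q\,s^TM^{-1}.$$
These satisfy $H_S^T\mathcal A=0$, $H_S^T\mathcal B=\mathrm{Id}$ and $\mathcal Bs=p-\vartheta q$.

Put $Z=\tau/\lambda+\vartheta\|q\|^2/(2\bar R)$. From $2\|p\|\|q\|\le\|p\|^2+\|q\|^2$ and $\|p\|^2\le\Theta^2\bar R$, we get
$$
\operatorname{tr}\mathcal A\ge Z-\frac{\|p\|^2}{2\bar R},\qquad\max\{|\operatorname{tr}\mathcal A|,\|\mathcal A\|\}\le3Z+\Theta^2. \tag{10}
$$

*Integration by parts in $z$.* We have
$$\mathbb E[\operatorname{tr}\mathcal A\mid H]=\mathbb E\Big[\sum_j\sqrt{\gamma_j}\,z_jp_j/\sigma_j^2\ \Big|\ H\Big]\le Cn\Theta .$$
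Hence $\mathbb E[Z\mid H]\le Cn\Theta^2$.

*Integration by parts in $H$.* Using $v=H^Tp$ and the three identities for $\mathcal A,\mathcal B$,
$$
\sum_{j,i}\frac{\partial(p_jv_i)}{\partial H_{ji}}=(n-2-\nu)\|p\|^2+\vartheta p^Tq-v^Tw\operatorname{tr}\mathcal A+(Hx_0)^T\mathcal Ap .
$$
The left side has expectation $n\,\mathbb E\|v\|^2\ge0$. On the right, $|v^Tw-\bar R|\le(B+1)n$ and $\vartheta p^Tq\le\|p\|^2+\bar RZ/2$. By (10), the right side is at most
$$-\bar RZ/2+Cn\Theta^2Z+Cn^2\Theta^4 .$$
Thus $\mathbb E[\bar RZ]\le Cn^2$. Since $\bar RZ=\beta\tau+\vartheta\|q\|^2/2$, the lemma follows. ∎

For $a\in\mathbb Z$, consider the window $a\le\log\beta<a+1$, and write
$$\langle F\rangle_a=\mathbb E\int F\,\mathbf 1\{a\le\log\beta<a+1\}\,dt.$$
Each window has $t$-length at most one, and Lemma 4 gives
$$
\langle\|q\|^2\rangle_a\le Cn^2,\qquad\langle\tau\rangle_a\le Cn^2e^{-a}. \tag{11}
$$
It remains to show that few windows matter. Let $\mathcal C$ consist of the numbers $-\log\gamma_j$ and $-\frac12\log(\gamma_j\gamma_{j+1})$.

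**Lemma 5.** *For every $a$, $\ \langle\min\{1,\|q\|\}\rangle_a\le n^Ce^{-c\operatorname{dist}(a,\mathcal C)}$.*

*Proof.* Let $\varepsilon=e^{-\operatorname{dist}(a,\mathcal C)}$ and $\Omega=\varepsilon^{-c_0}$. We may assume $\Omega\ge n$, since otherwise the claim is trivial. Write $F\preceq F'$ if $F\le\Omega^CF'$ for an absolute constant $C$. Choose $c_0\le1/4$ so small that each relation $F\preceq\varepsilon$ below implies $F\le\sqrt\varepsilon$.

Outside an event of probability $Cn/\Omega$, we have $\Theta\le\Omega$, $\|y\|\le\Omega$ and $\min_j|y_j|\ge1/\Omega$. Assume these bounds. From $y=Ax+\lambda u$ and $R\le\beta\lambda$, we obtain
$$
1\preceq\lambda\big(\beta\sqrt{\gamma_j}+1/\sqrt{\gamma_j}\big)\quad\text{for every }j. \tag{12}
$$

If $e^a\gamma_1<1$, then $\|q\|\le\sqrt{\gamma_1}\|y\|\beta/n\preceq\varepsilon$, and we are done.

Otherwise, let $j$ be the largest index with $e^a\gamma_j\ge1$, and let $J=\{1,\dots,j\}$. Then $e^a\gamma_j\ge1/\varepsilon$. By (11),
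$$\langle\mathbf 1\{J\not\subset I\}\rangle_a\le\langle\tau\rangle_a/\gamma_j\le Cn^2\varepsilon .$$
If $j=m$, we are done because $J\subset I$ forces $q=0$. If $j<m$, then $e^a\gamma_{j+1}\le\varepsilon$ and one of the following two cases holds.

*Case 1: $e^a\sqrt{\gamma_j\gamma_{j+1}}\le\varepsilon$.* We show that the velocity is small. By (12), $1/\lambda\preceq\beta\sqrt{\gamma_j}$, so $\sqrt{\gamma_{j+1}}\|u\|\preceq\varepsilon$. When $J\subset I$, it follows that $\|p_{I^c}\|,\|q_{I^c}\|\preceq\varepsilon$.

Put $F=H_{I,S}$ and $s'=F^Tp_I$. By (4), $\|s'-s\|\preceq\varepsilon$ and $\|F^Tq_I\|\preceq\varepsilon$. In particular, $x_S^Ts'\ge\|x\|/2$. There is therefore a scalar $\alpha$ with $|\alpha|\preceq\varepsilon$ such that $F^T(q_I-\alpha p_I)\perp x_S$.

It follows that the component of $q_I$ orthogonal to $p_I$ has norm $\preceq Q\varepsilon$, where
$$Q=\big\|\Pi_{x_S^\perp}F^{-1}\Pi_{p_I^\perp}\big\|_F .$$
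Applying $F^T$ and using $\|s'\|\ge1/2$ bounds the component along $p_I$. Thus $\|q\|\preceq(1+Q)\varepsilon$.

To bound $Q$, take unit vectors $\phi\in\mathbb R^I$ and $\psi\in\mathbb R^S$ with $\phi\perp p$ and $\psi\perp x_S$. Restrict the density in Lemma 2 to a line with direction $\phi\psi^T$ and coordinate $\theta$. On this line, $\det F=d_0+d_1\theta$ and $\psi^TF^{-1}\phi=d_1/(d_0+d_1\theta)$.

The other factors of the density form a Gaussian in $\theta$. Its inverse variance is at most $n+\gamma_1\|x_0\|^2/\sigma^2\le Cn^2$, because $|\psi^Tw_S|\le\|x_0\|$. The weight $(d_0+d_1\theta)^2$ cancels the denominator, so $(\psi^TF^{-1}\phi)^2$ has conditional mean at most $Cn^2$.

Summing over orthonormal bases gives $\mathbb E[Q^2\mid x]\le Cn^4$. At fixed $\lambda$, membership in the window is determined by $x$. Hence $\langle Q\rangle_a\le Cn^2$, which settles this case.

*Case 2: $e^a\sqrt{\gamma_j\gamma_{j+1}}\ge1/\varepsilon$.* We show that the window is short. By (12) at index $j+1$, $\sqrt{\gamma_{j+1}}\preceq\lambda$. Hence $1/(\bar R\sqrt{\gamma_j})\preceq\varepsilon$, which also implies $R\ge\bar R/2$.

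Let subscripts $1$ and $2$ mark the start and end of the window. Optimality gives
$$(\lambda_1-\lambda_2)R_1\le(\lambda_1u_1-\lambda_2u_2)^TAx_1 .$$
The rows in $J$ contribute $\preceq\lambda_1/\sqrt{\gamma_j}$, since $\|Ax_1\|\le2\|y\|$. On the other rows we use $\lambda_1u_1-\lambda_2u_2=A(x_2-x_1)$. They contribute $\preceq\gamma_{j+1}R_1R_2$, and $R_2\le e^{a+1}\lambda_1$. Therefore
$$1-\frac{\lambda_2}{\lambda_1}\preceq\frac1{R_1\sqrt{\gamma_j}}+e^a\gamma_{j+1}\preceq\varepsilon ,$$
so the window has $t$-length $\preceq\varepsilon$. ∎

To finish, use $\|q\|\le\min\{1,\|q\|\}^{1/4}(1+\|q\|)$. Hölder's inequality, (11) and Lemma 5 give
$$\langle Y\|q\|\rangle_a\le Cn\min\{1,\ n^Ce^{-c\operatorname{dist}(a,\mathcal C)}\}.$$
The set $\mathcal C$ has fewer than $2m$ points and diameter at most $\log K$. Summing over $a$,
$$\mathbb E\Big[Y\int\|q\|\,dt\Big]\le Cn\min\{\log(nK),\ n\log n\}.$$
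Lemma 1, summed over $i$, gives the remaining two bounds in Theorem 1. ∎

## VI. Conclusion

For underdetermined left-correlated Gaussian designs with a bounded signal and a fixed noise level, we found the worst-case expected number of LASSO support changes at every condition number, up to a factor $O(\log n)$. A vanishing fraction of the eigenvalues can control this number, so limiting spectral averages do not describe the whole path. It remains open to remove the logarithms, to prove the lower bounds with high probability, and to treat $\delta\ge1$ and two-sided correlation.

## Appendix

We prove Proposition 2. Write $\rho=e^{-\alpha}$, and let $\asymp$ denote equality up to constant factors. By Szegő's theorem [19], the eigenvalue distribution of $\Sigma$ converges to the law of $f(\omega)$ for $\omega$ uniform on $[0,\pi]$. By Poisson summation,
$$f(\omega)=\sum_{j\in\mathbb Z}e^{-\alpha j^2}e^{\mathrm ij\omega}=\sum_{j\in\mathbb Z}f_0(\omega-2\pi j),\qquad f_0(\omega)=\sqrt{\pi/\alpha}\ e^{-\omega^2/(4\alpha)} .$$
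All eigenvalues lie in the range of $f$. For small $\alpha$, we have $f_0\le f\le3f_0$ on $[0,\pi]$.

Take $\gamma=f_0(\omega_0)$ with $\omega_0\in[2,3]$. The limiting fraction of eigenvalues above $\gamma$ is at least $2/\pi>1/2$, and
$$\lim_n\frac Dm\asymp\int_0^\pi e^{-|\omega^2-\omega_0^2|/(4\alpha)}\,d\omega\asymp\alpha .$$
Define $\omega_1>\omega_0$ by $f_0(\omega_1)=\eta\gamma/3$. For fixed $\eta$ and small $\alpha$, we have $\omega_1\le3.1$. Hence
$$\liminf_n\frac1m\sum_{\gamma_j\le\eta\gamma}\gamma_j\ge\frac1\pi\int_{\omega_1}^\pi f_0(\omega)\,d\omega\ge c\,\alpha\eta\gamma .$$
Choosing first $\eta$ and then $\alpha$ small makes (2) hold for large $n$. Theorem 2 then gives at least $cn/\sqrt\alpha$ expected off-support changes in an interval starting at $\lambda_\gamma\asymp\sqrt{\alpha\gamma}$.

As $\omega_0$ ranges over $[2,3]$, $\log\gamma$ covers an interval of length $5/(4\alpha)$. Choose levels at unit spacing in $\log\gamma$. The resulting intervals of $\lambda$ have bounded overlap, and they lie in a compact subinterval of $(0,\infty)$ that does not depend on $n$. Their total contribution is at least $cn\alpha^{-3/2}$. Since $\alpha\asymp1-\rho$, the proposition follows. ∎
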